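# Maximal Subadditive Extension of the Value Function of a Mixed-Integer Linear Program with Several Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Güzelsoy and Ralphs showed that the value function of a mixed-integer linear program (MILP) with one constraint is, on each half-line, the *maximal subadditive extension* of its values on a short interval. In this paper, we extend their theorem to any fixed number $m$ of equality constraints with integer coefficients. On each orthant, the interval is replaced by a bounded region shaped like a staircase. For $k\ge2$, the $k$-th smallest absolute coordinate in this region is at most $\kappa_k\Delta_k+O(\Delta_1^{k-1/200})$. Here $\Delta_k$ is the largest absolute subdeterminant of order at most $k$, $\kappa_2=\kappa_3=1$, and $\kappa_k=k-1$ for $k\ge4$. In the worst case, as the coefficients grow, every constant $\kappa_k$ is best possible and the region has the least possible volume up to a factor depending on $m$. We also give a finite formula for evaluating the extension, for which the sharp constant is $m$ in place of $\kappa_k$.

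## 1 Introduction

The subject of this paper is how much of the value function of a MILP one must know in order to recover the rest. For a single constraint with coefficients $a_j$, Güzelsoy and Ralphs [2008, Theorem 15] proved that every right-hand side $d\ge0$ can be cut into parts from $[0,\max_j a_j]$ whose optimal values add up to the optimal value for $d$. The force of this statement lies in the sign condition, since with parts of either sign one could simply cut a solution into its columns.

We ask the same question for $m$ constraints with integer coefficients, requiring the parts to lie in the orthant that contains $d$. Let $m$ be fixed and let the columns have Euclidean norm at most $\alpha$. We show that the best possible bound on the $k$-th smallest absolute coordinate of a part is asymptotic, as $\alpha\to\infty$, to

$$\alpha^2,\quad \alpha^3,\quad 3\alpha^4,\quad 4\alpha^5,\quad\dots\qquad\text{for } k=2,3,4,5,\dots$$

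These bounds hold simultaneously, together with a bound of order $\alpha$ for $k=1$. The jump at $k=4$ is caused by the continuous variables. For $m=1$, we recover the theorem of Güzelsoy and Ralphs.

Earlier work on value functions with several constraints has mainly sought descriptions of other kinds. Blair and Jeroslow [1982] and Blair [1995] gave closed forms, Ralphs and Hassanzadeh [2014] and Brown et al. [2020] gave constructions, and Ligthart [2026] proved periodic convexity in the pure integer case. Cslovjecsek et al. [2023] split the right-hand side of a pure integer program into sign-compatible parts that serve all objectives at once, at the price of much larger parts.

The closest results are norm bounds for Graver bases. Brand et al. [2021] adapted the Steinitz argument of Eisenbrand and Weismantel [2020] to obtain the bound $(2m^2\Delta+1)^{m+1}$ in the mixed-integer case, where $\Delta$ bounds the coefficients. In the pure integer case, sharp bounds are known for one row (Sissokho [2021]) and for two rows (Kuhlmann and Xu [2026]). See Henk et al. [2021] and Kuhlmann et al. [2026] for more rows. A bound of this kind confines the parts to a cube. Such a cube must have volume of order at least $\alpha^{m^2}$, whereas our region has volume of order $\alpha^{m(m+1)/2}$, which is optimal. The device of bounding coordinates in sorted order appears in work on vector addition systems (Künnemann et al. [2023]). Other borrowed ideas are credited where they are used.

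## 2 The Value Function and Its Seeds

Let $A\in\mathbb Z^{m\times n}$ be nonzero, let $c\in\mathbb R^n$, and let $X=\mathbb Z_+^I\times\mathbb R_+^C$, where $I$ and $C$ partition $\{1,\dots,n\}$. The *value function* is

$$z(d)=\min\{cx \mid Ax=d,\ x\in X\},\qquad d\in\mathbb R^m, \tag{P}$$

with $z(d)=\infty$ if (P) is infeasible. We assume throughout that $z(0)=0$, which excludes unboundedness. Rational data can be made integral by scaling rows. Changing the signs of rows maps any orthant to $\mathbb R^m_+$, so we consider only this one.

Let $\Delta_k$ be the largest absolute value of a subdeterminant of $A$ of order at most $k$, let $\Delta=\Delta_1$, and let $\alpha$ bound the Euclidean norms of the columns. By Hadamard's inequality, $\Delta_k\le\alpha^k$. Constants hidden in $O(\cdot)$ depend only on $m$, and for a vector the notation bounds every entry. We set

$$\kappa_2=\kappa_3=1,\qquad \kappa_k=k-1\quad(k\ge4).$$

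The *maximal subadditive extension* of $z$ from a set $\Omega\subseteq\mathbb R^m_+$ is

$$z_\Omega(d)=\inf\Big\{\sum_i z(d^i)\ \Big|\ d=\sum_i d^i,\ d^i\in\Omega\Big\},\qquad d\in\mathbb R^m_+, \tag{1}$$

where the sums are finite. Since $z$ is subadditive, $z\le z_\Omega$. We call $\Omega$ a *seed* if $z=z_\Omega$ on $\mathbb R^m_+$. A partition $d=\sum_i d^i$ is *optimal* if $z(d)=\sum_i z(d^i)$.

Write $d_{(1)}\le\dots\le d_{(m)}$ for the sorted coordinates of $d$. The *staircase* with steps $\rho=(\rho_1,\dots,\rho_m)$ is

$$\begin{aligned}\Omega(\rho)&=\{d\in\mathbb R^m_+\mid d_{(k)}\le\rho_k\ \ \forall k\}\\ &=\{d\in\mathbb R^m_+\mid \min_{i\notin J}d_i\le\rho_{|J|+1}\ \ \forall J\subsetneq\{1,\dots,m\}\}.\end{aligned} \tag{2}$$

We record three known results. For the second, let $\gamma_m$ be the least number such that every finite family of vectors in the Euclidean unit ball of $\mathbb R^m$ has a signed sum of $\ell_\infty$-norm at most $\gamma_m$. It is classical that $\gamma_1=1$ and $\gamma_m\le\sqrt m$.

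**Theorem 1** *(Paat et al. [2020, Lemma 1]) Let $G\in\mathbb Z^{p\times n}$ and $y\in\mathbb R^n_+$ with $\|y\|_1\ge p\ge1$. Then there is a nonzero $y'$ with $0\le y'\le y$ and $Gy'\in\mathbb Z^p$.*

**Theorem 2** *(Guo et al. [2026]) For all $m$, $\gamma_m\le3\sqrt{2\pi}$.*

**Lemma 3** *(after Eisenbrand and Shmonin [2006]) If $z(d)<\infty$, then (P) has an optimal solution with at most $m$ nonzero continuous variables and $O(\log 2\Delta)$ nonzero integer variables.*

**Proof.** A feasible point is a convex combination of vertices of the LP relaxation plus a sum $\sum_i\lambda_ir^i$ over integer generators of its extreme rays. Since $z(0)=0$, we have $cr^i\ge0$, so we may subtract $\sum_i\lfloor\lambda_i\rfloor r^i$. The minimum is therefore attained, by compactness.

Take an optimal $x$ whose integer part is lexicographically smallest and whose continuous part is a basic solution of the remaining LP. Suppose that $s$ integer variables are nonzero and $2^s>(2s\Delta+1)^m$. Two distinct subsets of their columns then have the same sum. Let $y$ be the difference of the incidence vectors. Both $x+y$ and $x-y$ are feasible, hence optimal, and one of them contradicts the choice of $x$. □

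## 3 Splitting Integer Solutions

The main work is to split an integer solution so that some rows, denoted $V$, stay equal to zero while the others, denoted $R$, stay positive. Rounding along circuits, as in Cook et al. [1986], does this with a loss of a factor proportional to the number of columns. The next result removes that factor.

**Proposition 4** *For each $m$ there is a $D_0$ such that the following holds for $D\ge D_0$, $1\le p<m$ and $n\le(\log D)^2$. Let $V\in\mathbb Z^{p\times n}$ and $R\in\mathbb R^{(m-p)\times n}$ have entries of absolute value at most $2mD$, and let $x\in\mathbb Z^n_+$ satisfy $Vx=0$. Let $H\ge0$ bound the absolute value of every subdeterminant of $\binom VR$ that uses exactly one row of $R$ and at most one column $j$ with $x_j\le1$.*

*If every entry of $Rx$ is at least $H+D^{p+1-1/200}$, then there is an integer vector $y$ with $0\le y\le x$ and $Vy=0$ such that every entry of $Ry$ and of $R(x-y)$ is at least $D^{3/2}$.*

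**Proof.** Put $\eta=D^{-1/200}$, $E=D^{p+1}$ and $d=Rx$, so that every entry of $d$ is at least $H+\eta E$. Let $v_j$ denote the columns of $V$. Taking $H$ as small as possible, we may assume that $H=O(E)$. The notation $\tilde O(\cdot)$ hides powers of $\log D$ as well as constants. Since $D$ is large, all such factors are negligible compared with $1/\eta$.

Call $y$ *admissible* if it is integral, $0\le y\le x$ and $Vy=0$. It suffices to find an admissible $y$ satisfying one of

$$Ry=\tau d+\tilde O(\eta^4E),\qquad \eta^2\le\tau\le1-\eta^2, \tag{3}$$

$$Ry=\tfrac12(d-h)+\tilde O(\eta^4E),\qquad \|h\|_\infty\le H+\tfrac12\eta E. \tag{4}$$

In both cases, the entries of $Ry$ and $d-Ry$ are at least $\eta^3E/2\ge D^{3/2}$.

A *circuit* is a primitive integer vector $r\ge0$ in $\ker V$ with minimal support. If the support has $s$ elements, then $s\le p+1$. By Cramer's rule, the nonzero entries of some integer multiple of $r$ are, up to sign, subdeterminants of $V$ of order $s-1$. Hence $\|r\|_\infty=O(D^{s-1})$. By Laplace expansion, $\|Rr\|_\infty\le H$ if $x_j\ge2$ on the support of $r$.

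Every nonnegative $u\in\ker V$ is a sum of at most $n$ *terms* $\lambda r$, where $\lambda>0$ and $r$ is a circuit. Call a term *fine* if $\min\{\lambda,1\}\|r\|_\infty\le\eta^4D^p$. If all terms of $u$ are fine and $0\le\tau\le1$, then $y=\sum\lfloor\tau\lambda\rfloor r$ is an integer vector in $\ker V$ with

$$0\le y\le\tau u,\qquad Ry=\tau Ru+\tilde O(\eta^4E).$$

We refer to this as rounding $\tau u$ *termwise*. There are two cases.

**Case A.** *Some set $B$ of $p$ indices, all with $x_j\ge\eta^{-36}$, has $|\det V_B|\ge\eta^8D^p$.*

*(i) Removing rare columns.* Let $P=\{j\mid x_j\ge\eta^{-23}\}$, and let $U$ be its complement. Obtain $\tilde x\in\ker V$ from $x$ by setting $x_U$ to zero and adding $V_B^{-1}V_Ux_U$ to $x_B$. By Cramer's rule, this changes each entry by $\tilde O(\eta^{-31})$. Thus $|\tilde x_j-x_j|\le\eta^4x_j$ for $j\in P$, and $R\tilde x=d+O(\eta^4E)$.

Write $\tilde x$ as a sum of terms. If they are all fine, rounding $\tilde x/2$ termwise gives (3). We therefore assume that some term is not fine.

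*(ii) Short relations.* Let $\mathcal N$ be the space of vectors in $\ker V$ supported on $P$, and let $L=\mathcal N\cap\mathbb Z^n$. Give $\mathcal N$ the norm

$$\|u\|=\max_{j\in P}\frac{|u_j|}{\min\{x_j,D^p\}},$$

and let $W$ be the real span of $\{g\in L\mid\|g\|\le\eta^4\}$. We claim that

$$W+\mathbb Rr=\mathcal N\quad\text{for every term }\lambda r\text{ of }\tilde x\text{ that is not fine}. \tag{5}$$

For such a term, the largest entry $r_i$ exceeds $\eta^4D^p$, so the support $S$ of $r$ has $p+1$ elements. Also $1/\lambda=O(\eta^{-4})$ and $\lambda r\le\tilde x$, which gives $\|r\|=O(\eta^{-4})$. For $S'=S\setminus\{i\}$, we have

$$\eta^4D^p<r_i\le|\det V_{S'}|=O(D^p).$$

Fix $j\in P\setminus S$. There are more than $D^p/\eta$ integer pairs $(s,t)$ with $0\le s\le\eta^{-14}$ and $0\le t\le\eta^9r_i$. For two of them, the vectors $sv_j+tv_i$ are congruent modulo $V_{S'}\mathbb Z^p$. This yields a nonzero $g\in L$ supported on $S\cup\{j\}$, with $|g_j|\le\eta^{-14}$ and $|g_i|\le\eta^9r_i$.

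We have $g_j\ne0$, since otherwise $g$ would be a nonzero integer multiple of $r$. The vector $g-(g_i/r_i)r$ lies in $\ker V$ and is supported on $S'\cup\{j\}$, so its entries are $O(\eta^{-18})$ by Cramer's rule. Therefore

$$\|g\|\le\eta^9\|r\|+O(\eta^{23-18})=O(\eta^5),$$

and $g\in W$. These vectors, one for each $j$, together with $r$, are $|P|-p=\dim\mathcal N$ independent vectors. This proves (5).

*(iii) Rounding.* By (5), $W$ has codimension at most one in $\mathcal N$. Since it is spanned by vectors of $L$, there is a linear function $\varphi$ on $\mathcal N$ with kernel $W$ and $\varphi^{-1}(\mathbb Z)=L+W$. Rounding coefficients in a basis of short vectors shows that every point of $L+W$ is within distance $n\eta^4$ of $L$. Consequently, whenever $u\in\mathcal N$ satisfies

$$\varphi(u)\in\mathbb Z,\qquad \eta^2\tilde x\le u\le(1-\eta^2)\tilde x, \tag{6}$$

there is an admissible $y$ with $Ry=Ru+\tilde O(\eta^4E)$.

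*(iv) The split.* Choose the sign of $\varphi$ so that $F=\varphi(\tilde x)\ge0$. If $F=0$ or $(1-2\eta^2)F\ge1$, then some $u=\tau\tilde x$ satisfies (6), and we obtain (3).

Otherwise $0<F\le1+O(\eta^2)$ and $W\ne\mathcal N$. Group the terms by the sign of $\varphi$ to write $\tilde x=x^++x^0+x^-$. By (5), all terms of $x^0$ are fine. The circuit of every other term has $|\varphi(r)|\ge1$ and $\|Rr\|_\infty\le H$. With $F^\pm=|\varphi(x^\pm)|$, it follows that

$$\|Rx^\pm\|_\infty\le F^\pm H,\qquad F=F^+-F^-.$$

- If $F^-\ge2\eta^2F^+$, let
$$u=\tfrac12\Big(\tilde x-\frac F{F^+}x^+\Big)=\tfrac12\Big(x^0+x^-+\frac{F^-}{F^+}x^+\Big).$$
Then $\varphi(u)=0$ and (6) holds. We obtain (4) with $h=(F/F^+)Rx^+$, because $\|h\|_\infty\le FH\le H+O(\eta^2E)$.

- If $F^-<2\eta^2F^+$, then $F^++F^-\le1+O(\eta^2)$. Rounding $x^0/2$ termwise gives (4) with $h=R(x^++x^-)$.

**Case B.** *There is no such set.*

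*(i) Decomposition.* Now let $P=\{j\mid x_j\ge\eta^{-36}\}$, and let $U$ be its complement. Every subdeterminant of $V_P$ of order $p$ is less than $\eta^8D^p$ in absolute value. Hence every term supported on $P$ is fine.

The point $x$ lies in the polyhedron $\{u\ge0\mid Vu=0,\ u_U=x_U\}$. Thus

$$x=x^0+\sum_i\theta_iu^i,$$

where $x^0\ge0$ is a vector of $\ker V$ supported on $P$ and the sum is a convex combination of at most $n+1$ vertices. Call $u^i$ *heavy* if $\theta_i\|u^i\|_\infty>\eta^4D^p$. Let $\hat x$ and $\hat\theta$ be the sums of $\theta_iu^i$ and of $\theta_i$ over the heavy vertices. Then

$$d=Rx^0+R\hat x+\tilde O(\eta^4E). \tag{7}$$

If $\|R\hat x\|_\infty\le H+\eta E/2$, rounding $x^0/2$ termwise gives (4). We assume from now on that $\|R\hat x\|_\infty>H+\eta E/2$.

*(ii) Heavy vertices.* Let $u$ be a heavy vertex with coefficient $\theta$, and let $B$ be its support within $P$. The columns of $V_B$ are independent, and $V_Bu_B=-b$, where

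$$b=V_Ux_U=\tilde O(\eta^{-36}D).$$

The largest entry $u_{j_0}$ exceeds $\eta^4D^p/\theta$, so $j_0\in B$. If $|B|<p$, Cramer's rule would give $u_{j_0}=\tilde O(\eta^{-36}D^{p-1})$, which is too small. Hence $|B|=p$.

Put $\delta=|\det V_B|$ and $K=\eta^{-41}$. Replacing $v_{j_0}$ by $b$ in $V_B$ gives a matrix whose determinant has absolute value $\delta u_{j_0}$. This number exceeds $\eta^4D^p\delta/\theta$ and is $\tilde O(\eta^{-36}D^p)$. In particular, $\delta/\theta\le K$.

Expand $v\in\mathbb R^p$ in the columns of the new matrix as $v=\sigma(v)b-V_B\beta(v)$, with $\beta(v)_{j_0}=0$. The maps $\sigma$ and $\beta$ are linear, $\sigma(b)=1$, and

$$-V_B^{-1}v=\sigma(v)u_B+\beta(v). \tag{8}$$

By Cramer's rule, $|\sigma(v)|\le K$ and $\|\beta(v)\|_\infty\le K$ whenever $\|v\|_\infty\le2mD$.

Each row of $V_B^{-1}$ has an entry of absolute value at least $1/\delta$. Applying (8) to $D$ times a suitable unit vector gives $D/\delta\le K(u_l+1)$ for each $l\in B$. Hence $\theta u_l\ge D/K^2-1\ge\eta^{-117}$. This holds for every heavy vertex. So, if $Q$ is the support of $\hat x$ within $P$, then

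$$\mu_l:=\min\{\hat x_l,D^p\}\ge\eta^{-117}\qquad\forall l\in Q. \tag{9}$$

*(iii) Short relations.* From now on, let $u$ be a heavy vertex that maximizes $\|Ru\|_\infty$, and keep the notation of (ii). For $j\notin B$, let $g^j$ be the integer vector in $\ker V$ with entry $\delta$ at $j$, entries $-\delta V_B^{-1}v_j$ on $B$, and zeros elsewhere.

Let $j\in Q\setminus B$. The nonzero entries of $g^j$ are, up to sign, subdeterminants of $V_P$ of order $p$, so $\|g^j\|_\infty<\eta^8D^p$. The entry at $j_0$ is $\delta\sigma(v_j)u_{j_0}$, which gives $\delta|\sigma(v_j)|<\eta^4\theta$. By (8), $|g^j_l|\le\eta^4\hat x_l+K^2$ for $l\in B$. Together with (9), these estimates give

$$|g^j_l|\le2\eta^4\mu_l\qquad\forall j\in Q\setminus B,\ l\in Q. \tag{10}$$

These vectors $g^j$ span the vectors of $\ker V$ supported on $Q$.

*(iv) Choosing the rare columns.* Let $j\in U$. The entries of $Rg^j$ are, up to sign, subdeterminants on the columns $B\cup\{j\}$, so $\|Rg^j\|_\infty\le H$. By (8), the entries of $g^j-\delta\sigma(v_j)u$ have absolute value at most $K^3$. Hence

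$$\delta|\sigma(v_j)|\,\|Ru\|_\infty\le H+\tilde O(K^3D)\le H+\tfrac14\eta E.$$

On the other hand, $\hat\theta\|Ru\|_\infty\ge\|R\hat x\|_\infty>H+\frac12\eta E$. Since $H=O(E)$, the weights $\omega_j=\sigma(v_j)/\hat\theta$ satisfy

$$|\omega_j|\le\frac{1-\eta^2}{\delta},\qquad\sum_{j\in U}\omega_jx_j=\frac1{\hat\theta}\ge1.$$

We now work in the group $\mathbb Z^p/V_B\mathbb Z^p$ of Gomory [1965], which has order $\delta$. Take $x_j$ copies of $v_j$ for each $j\in U$ with $\omega_j>0$. By the pigeonhole principle for partial sums, any $\delta$ copies contain a nonempty batch whose sum lies in $V_B\mathbb Z^p$. Remove such batches until fewer than $\delta$ copies remain.

Each batch has weight at most $1-\eta^2$, and so does the remainder. The batches therefore have total weight at least $\eta^2$. Select one batch of weight at least $\eta^2$ if there is one. Otherwise, select batches until their weight first reaches $\eta^2$. We obtain an integer vector $y_U$ with

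$$0\le y_U\le x_U,\qquad V_Uy_U\in V_B\mathbb Z^p,\qquad \tau:=\sum_{j\in U}\omega_jy_j\in[\eta^2,1-\eta^2].$$

*(v) The split.* Extend $y_U$ to an integer vector $y^1\in\ker V$ supported on $U\cup B$. By (8),

$$y^1_B=\tau\hat\theta u_B+\tilde O(\eta^{-77}).$$

The vector $\tau(\hat x-\hat\theta u)$ lies in $\ker V$ and is supported on $Q$. Expand it in the vectors of (10) and round the coefficients down to obtain an integer vector $y^2\in\ker V$. By (9) and (10),

$$y^1_l+y^2_l=\tau\hat x_l+\tilde O(\eta^4\mu_l)\in[0,\hat x_l]\qquad\forall l\in Q.$$

On $U$, the vector $y^1+y^2$ equals $y_U$, which differs from $\tau\hat x_U$ by at most $\eta^{-36}$ in each entry. On $P\setminus Q$ it vanishes. Finally, let $y^3$ be the termwise rounding of $\tau x^0$. Since $\hat x+x^0\le x$, the vector $y=y^1+y^2+y^3$ is admissible, and by (7) it satisfies (3). □

## 4 Fractional Parts

To apply Proposition 4 to a MILP, we pack the fractional parts of the continuous variables into a few new columns. For $p\ne2$, the next lemma is essentially the packing lemma of Brand et al. [2021]. The improvement for $p=2$ accounts for the value $\kappa_3=1$.

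**Lemma 5** *Let $G\in\mathbb Z^{p\times n}$ with $p\ge1$, and let $f\in\mathbb R^n_+$ satisfy $Gf\in\mathbb Z^p$. Then $f$ is a sum of at most $2\|f\|_1+1$ vectors $f^t\ge0$, each of which satisfies $Gf^t=G\tilde f^t\in\mathbb Z^p$ for some $\tilde f^t\ge0$ with $\|\tilde f^t\|_1\le\kappa_{p+1}$.*

**Proof.** Call $y\ge0$ *whole* if $Gy\in\mathbb Z^p$. As the first summand, take $f^0$ of maximum $\ell_1$-norm subject to $0\le f^0\le f$ and $Gf^0=0$, with $\tilde f^0=0$.

The columns in the support of $f-f^0$ have no nontrivial nonnegative dependence. By Gordan's theorem, some integer linear function is positive on all of them. Its value at $Gy$ is at least one for every nonzero whole $y\le f-f^0$. Hence $f-f^0$ is a finite sum of whole vectors that cannot be split into two nonzero whole vectors.

Let $y$ be one of these. Then $\|y\|_1\le p$, since otherwise Theorem 1 applied to $py/\|y\|_1$ would split it. This is the required bound unless $p=2$.

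Let $p=2$ and $b=Gy$. The only integer points of $Z=\{Gy'\mid0\le y'\le y\}$ are $0$ and $b$, so $b$ is primitive. We show that $b$ is a convex combination of $0$ and columns of $G$.

- If a column $g$ in the support of $y$ is a multiple of $b$, then it is a positive integer multiple, and $b\in[0,g]$.

- Otherwise, the support has columns on both sides of $b$. Let $g$ and $g'$ be the closest to $b$ in angle on the two sides, and let $b^+$ and $b^-$ be the contributions of the two sides to $Gy$. The cone $\Gamma$ spanned by $g,g'$ contains $b$ and lies in the cone spanned by $b^+,b^-$. Thus
$$\Gamma\cap(b-\Gamma)\subseteq[0,b^+]+[0,b^-]\subseteq Z,$$
so $b$ is not a sum of two nonzero integer points of $\Gamma$. But every integer point of $\Gamma$ is a sum of integer points of the triangle $\operatorname{conv}\{0,g,g'\}$, since angularly consecutive primitive points of this triangle form a basis of $\mathbb Z^2$. Hence $b$ lies in the triangle.

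Finally, as long as two summands have $\ell_1$-norm at most $1/2$, merge them and take $\tilde f^t=f^t$ for the result. At most $2\|f\|_1+1$ summands remain. □

## 5 Maximal Subadditive Extension

We are ready for the main result.

**Theorem 6** *Let $A\in\mathbb Z^{m\times n}$ be nonzero and let $z(0)=0$. There are steps*

$$\rho_1=\gamma_m\alpha,\qquad \rho_k=\kappa_k\Delta_k+O(\Delta^{k-1/200})\quad(2\le k\le m)$$

*such that every $d\in\mathbb R^m_+$ with $z(d)<\infty$ has an optimal partition into points of $\Omega(\rho)$. In particular, $z=z_{\Omega(\rho)}$ on $\mathbb R^m_+$.*

*If $C=\emptyset$, then $\kappa_k$ may be replaced by $1$. If $m=1$ and $A=(a_1,\dots,a_n)$, then one may take $\rho_1=\max\{0,a_1,\dots,a_n\}$.*

**Proof.** Let $x$ be an optimal solution as in Lemma 3, and disregard the columns outside its support. Call $y\in X$ a *block* if $Ay\ge0$. If $x$ is a sum of blocks $y^i$, then

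$$z(d)\le\sum_i z(Ay^i)\le cx=z(d),$$

so the vectors $Ay^i$ form an optimal partition.

Fix $J\subsetneq\{1,\dots,m\}$ and let $k=|J|+1$. We show that every block is a finite sum of blocks $y$ with

$$\min_{i\notin J}(Ay)_i\le\rho_k. \tag{11}$$

Property (11) is preserved when a block is split into further blocks. By (2), the theorem then follows by treating the sets $J$ one after another.

i. *$J=\emptyset$.* Cut the block into finitely many pieces $te_j\in X$ with $0<t\le1$. Suppose that a set of pieces has a sum $y$ violating (11). We halve it by discrepancy, as Jansen and Rohwedder [2023] do. By the definition of $\gamma_m$, the set splits into two subsets whose sums have images $\frac12(Ay\pm h)$ with $\|h\|_\infty\le\gamma_m\alpha$. Both images are positive, so both sums are nonzero blocks. Repeating this step finishes the case. If $m=1$, we may instead split off one piece with positive image whenever $Ay>\max\{0,a_1,\dots,a_n\}$.

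ii. *$p=|J|\ge1$.* Let $x'$ be a block. For each $i\in J$, append a continuous slack column $-e_i$ with value $(Ax')_i$. Call the extended matrix and vector $\bar A$ and $\bar x$, and let $G$ consist of the rows $J$ of $\bar A$. Then $G\bar x=0$, so $f=\bar x-\lfloor\bar x\rfloor$ satisfies $Gf\in\mathbb Z^p$ and $\|f\|_1\le2m$. Apply Lemma 5 to $f$.

Form an integer system from the columns of $\bar A$, with multiplicities $\lfloor\bar x\rfloor$, and the new columns $\bar A\tilde f^t$, each with multiplicity one. Let $V$ consist of its rows in $J$ and $R$ of the other rows. The matrix $V$ is integral, and the multiplicity vector lies in its kernel. By linearity in the new column and expansion along slack columns, every subdeterminant of order at most $k$ with at most one new column is bounded by $H=\kappa_k\Delta_k$.

Let $\xi\in\ker V$ be a nonnegative integer vector bounded by the multiplicity vector. Replace each new column used by $\xi$ with the corresponding $f^t$, and drop the slack variables. This additive operation gives a vector $y(\xi)\in X$, and it maps the multiplicity vector to $x'$. The rows $J$ of $Ay(\xi)$ equal the dropped slack values, so they are nonnegative. The other rows equal $R\xi+O(\Delta)$.

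Let $D$ be the larger of $\Delta$ and a sufficiently large constant depending on $m$, and put

$$\rho_k=H+2D^{k-1/200}.$$

The system has at most $(\log D)^2$ columns, with entries bounded by $2mD$. If the block $y(\xi)$ violates (11), then every entry of $R\xi$ is at least $H+D^{k-1/200}$. Since $\xi_j\le1$ on the new columns, Proposition 4 applies. It splits $\xi$ into two nonzero integer vectors in $\ker V$. Both give blocks, because $D^{3/2}$ exceeds the error $O(\Delta)$. Starting from the multiplicity vector, this process ends after finitely many steps.

If $C=\emptyset$, then $f=0$, there are no new columns, and $H=\Delta_k$ suffices. □

We next show that the steps cannot be lowered. In both examples, $q$ is a large integer, and we use the standard bidiagonal columns together with a linear function that vanishes on them:

$$b^i=qe_{i+1}-e_i\quad(1\le i<m),\qquad \psi(d)=\sum_{i=1}^m d_iq^{-i}.$$

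Note that $\psi$ is positive on $\mathbb R^m_+\setminus\{0\}$.

**Example 1** Take an integer variable $x_0$ with column $qe_1$ and cost one. Take continuous variables $x_1,\dots,x_m$ with columns $b^1,\dots,b^{m-1},-e_m$ and cost zero. The constraints give

$$x_i=q^i\Big(x_0-\sum_{j\le i}d_jq^{-j}\Big),$$

so $z(d)=\lceil\psi(d)\rceil$ on $\mathbb R^m_+$. A nonzero $d\ge0$ with $\psi(d)\le1$ has value one, while every partition with at least two nonzero parts costs at least two. Hence every seed contains all such $d$.

With the origin, these points form a simplex of volume $q^{m(m+1)/2}/m!$. For each $k$, the simplex contains the point with $d_i=0$ for $i<k$ and $d_i=q^k-q^{k-1}$ for $i\ge k$. □

**Example 2** Let $4\le k\le m$, $p=k-1$, $M=\lfloor\sqrt q\rfloor$, and

$$\nu=(1,\dots,1,\,1+M,\,1-M)\in\mathbb Z^p.$$

There are integers $a_j=q+O(\sqrt q)$ with $\sum_j a_j\nu_j=-1$. Indeed, take $a_j=q$ for $j\notin\{1,p-1\}$, and choose $a_1\in[q-M,q]$ so that

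$$a_{p-1}=\frac{(M+2-p)q-a_1-1}{M+1}$$

is an integer. Define $G\in\mathbb Z^{m\times p}$ by

$$(Gy)_1=\sum_j a_jy_j,\qquad (Gy)_i=y_i-\nu_iy_1\quad(2\le i\le p),\qquad (Gy)_i=0\quad(i>p).$$

Consider the MILP with zero objective, continuous columns $G$, and integer columns $b^1,\dots,b^{m-1}$. All columns have norm $q+O(\sqrt q)$, and $\psi(Ge_j)=1+O(q^{-1/2})$.

Let $y^*=(1-1/M)\mathbf 1$. Since $\nu_j\equiv1\pmod M$, the vector $Gy^*-e_1/M$ is integral. Starting from $x_0=0$, set

$$x_i=\begin{cases}\lfloor qx_{i-1}+(Gy^*)_i\rfloor&\text{if }1\le i<k,\\ x_{k-1}&\text{if }k\le i<m,\end{cases}\qquad d=Gy^*+\sum_{i=1}^{m-1}x_ib^i. \tag{12}$$

Then $d$ is feasible, $\psi(d)=p+o(1)$, and

$$d_1=1/M,\qquad d_2=\dots=d_p=0,\qquad d_i=\big(p+O(q^{-1/2})\big)q^k\quad(i\ge k).$$

Consider a partition of $d$ into feasible nonnegative parts. The first $p$ coordinates of a part are $(s,0,\dots,0)$ with $0\le s\le1/M$. Let $y$ be the continuous variables of a solution for this part. Modulo one, rows $2,\dots,p$ give $y_j\equiv\nu_jy_1$, and row $1$ then gives $-y_1\equiv s$. Thus $y_j\equiv-\nu_js$ for all $j$.

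If $s>0$, it follows that $y_j\ge1-s$ for $j\le p-2$ and $y_{p-1}+y_p\ge1-2s$. The value of $\psi$ on the part is then at least $p-1-o(1)$. Since $2(p-1)>p$, exactly one part has $s>0$. For this part $s=1/M$, so $y\ge y^*$, and its value under $\psi$ is at least $\psi(d)$. All other parts are therefore zero, and $d$ belongs to every seed. □

**Theorem 7** *Fix $m$, and consider the sets that are seeds for every MILP with $m$ constraints, $z(0)=0$, and integer columns of Euclidean norm at most $\alpha$. Let $\rho_k^*$ be the infimum of the numbers $t$ for which $\{d\in\mathbb R^m_+\mid d_{(k)}\le t\}$ is such a set. As $\alpha\to\infty$:*

*(i) $\rho_k^*=\big(\kappa_k+O(\alpha^{-1/200})\big)\alpha^k$ for $2\le k\le m$.*

*(ii) $\alpha-O(1)\le\rho_1^*\le3\sqrt{2\pi}\,\alpha$.*

*(iii) The infimum of the volumes of measurable sets of this kind is $\Theta(\alpha^{m(m+1)/2})$.*

**Proof.** A superset of a seed is a seed, and $\Omega(\rho)$ has volume at most $m!\prod_k\rho_k$. The upper bounds therefore follow from Theorems 2 and 6 and the inequality $\Delta_k\le\alpha^k$. Example 1 with $q=\lfloor\alpha\rfloor-1$ gives the lower bounds in (ii) and (iii), and in (i) for $k\le3$. Example 2 with a suitable $q=\alpha-O(\sqrt\alpha)$ gives the lower bound in (i) for $k\ge4$. □

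## 6 Evaluating the Value Function

The infimum in (1) ranges over infinitely many partitions. For one constraint, Güzelsoy and Ralphs [2008, Theorem 17] make the search finite by placing all parts but one at break points. With several constraints, we can place all parts but one at integer points if the staircase is enlarged. The idea of leaving one fractional summand is that of the one-fat decompositions of Brand et al. [2021].

**Theorem 8** *Under the assumptions of Theorem 6, there are steps*

$$\rho_1'=m\gamma_m\alpha,\qquad \rho_k'=m\Delta_k+O(\Delta^{k-1/200})\quad(2\le k\le m)$$

*such that every $d\in\mathbb R^m_+$ with $z(d)<\infty$ has an optimal partition into points of $\Omega(\rho')$, at most one of which is not integral. For each $2\le k\le m$, the coefficient $m$ of $\Delta_k$ is best possible.*

**Proof.** Follow the proof of Theorem 6, but never divide the fractional part of a block. For $J=\emptyset$, it is a single piece whose image has norm at most $m\alpha$. For $J\ne\emptyset$, use the single new column $\bar Af$. In a subdeterminant containing this column, the original variables contribute at most $m\Delta_k$, and the slack variables contribute at most $m\Delta_{k-1}$. So we may take $H=m\Delta_k+O(\Delta^{k-1})$. An integral block is split only into integral blocks, and any other block produces at most one nonintegral block. This proves the first claim.

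For the second, let $G$ have the columns $(q-1)e_1+e_2$ and $qe_1+e_j$ for $2\le j\le m$. This matrix is unimodular. Consider the MILP with zero objective, continuous columns $G$, and integer columns $b^1,\dots,b^{m-1}$. It has $\Delta=q$ and $\Delta_k\le(1+o(1))q^k$. With $y^*=(1-1/q)\mathbf 1$, formula (12) defines a feasible $d\ge0$ with $d_{(k)}=(m+o(1))q^k$.

Suppose that $d'\in\mathbb Z^m_+$ and that $d-d'$ is feasible with continuous variables $y$. By unimodularity, $y\equiv y^*$ modulo one, so $y\ge y^*$. Then $\psi(d-d')\ge\psi(d)$, which forces $d'=0$. Hence $d$ itself is a part of every optimal partition of the required kind. □

Consequently, for all $d\in\mathbb R^m_+$,

$$z(d)=\min\Big\{z(d^0)+\sum_{i\ge1}z(d^i)\ \Big|\ d=\sum_{i\ge0}d^i,\ \ d^i\in\Omega(\rho'),\ \ d^i\in\mathbb Z^m\setminus\{0\}\text{ for }i\ge1\Big\}. \tag{13}$$

There are at most $\|d\|_1$ integer parts, they come from a finite set, and they determine $d^0$. The minimum in (13) is therefore taken over finitely many partitions.

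## 7 Conclusion

We have extended the maximal subadditive extension theorem from one constraint to any fixed number of constraints with integer coefficients. We have also found the worst-case order of the volume of a seed and the exact leading constant of every step of the staircase except the first. The first step is determined only up to an absolute constant factor.

The error terms depend on $m$, and we have not tried to optimize the exponent $1/200$. For a matrix whose subdeterminants are much smaller than Hadamard's bound, these terms can exceed the main ones. We leave open whether they can be removed.
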